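# Sample complexity of inferring a stable linear gene network of bounded in-degree from heterogeneous time courses with innovation outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Time courses recorded under different circumstances may share a network topology while differing in regulatory strengths and containing outliers. We ask how much such data any method needs to recover the topology.

**Results:** We consider stable first-order autoregressions on $p$ genes, with bounded in-degree and edge strengths of magnitude at least $\beta$. The noise $e$ is independent across genes and times, with known scale and a finite moment of some positive order. To a dataset with $n$ transitions we assign the information
$$I=\min\{nJ_2,(nJ_2)^2\}+nJ_4,\qquad J_q=\mathbb E\min(1,|\beta e|^q).$$
For regular noise densities, total information of order $\log p$ is necessary. If every time course has length at least of order $\log(1/\beta)$, it is also sufficient, through one method that does not know the noise laws. For a common known noise law and initial states with no heavier tails, we remove the length condition in two cases. For power tails of index below four there is no loss. For positive densities with exponentially decaying Fourier transform, the loss is at most a power of $\log(1/\beta)$.

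**Conclusions:** In this model, heterogeneity is costly for short Gaussian time courses. Power tails reduce the cost when their index is below four and remove it, up to constants, when it is below two.

## Background

Inferring a gene regulatory network (GRN) often requires several time courses, because each alone is too short. Liu, Wu and Zhang [1] gave each dataset its own autoregressive matrix and required only a common zero pattern. They proposed the Huber group LASSO to integrate the datasets and resist outliers. Their experiments suggest that more datasets and more time points both help, while their theory concerns the optimization algorithm. This leaves a statistical question: what is a dataset of a given length and noise law worth, when its strengths are unrelated to those of the others?

Common support recovery is well studied in regression with exogenous designs [2–4]. The closest result is that of Ramesh, Murthy and Tyagi [5]. For independent Gaussian designs and Gaussian noise, they found a transition between linear and quadratic dependence on the number of measurements per task. In a time course, however, the design is generated by the unknown matrix and by earlier noise. This feedback causes biases that do not average out over datasets [6], and it can destroy identification [7].

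Robust theory for autoregressions mainly treats a single series. Its guarantees match the Gaussian rate or weaken as the tails grow heavier [8–10]. The lower bounds of [8] concern a class in which the noise need not be independent. For independent noise, it has long been known that outliers entering the dynamics can improve estimation in one low-dimensional series [11,12]. Extreme events have also been used for consistent causal discovery [13,14]. These works do not determine the cost of integrating heterogeneous datasets.

This study determines that cost for networks of bounded in-degree. The answer involves a truncated fourth moment, which plays no role when the datasets share one matrix. Outliers can therefore change the sample complexity even when the variance is finite. Our main device is a pair of contrasts that cancel the unknown strengths and have the same noise law. No incoherence or faithfulness condition is needed, and feedback loops and hub regulators are allowed.

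The Model section gives the assumptions, and the Results section gives the theorems and examples. Limitations are discussed in the Conclusions. Algorithms and proofs are in the Method section.

## Model

As in [1], dataset $k=1,\dots,m$ consists of vectors $x_0(k),\dots,x_{n_k}(k)\in\mathbb R^p$ with
$$x_t(k)=A(k)x_{t-1}(k)+e_t(k).\tag{1}$$
Here $p\ge2$, $n_k\ge2$ and $N=\sum_kn_k$. The datasets are independent. In dataset $k$, all noise entries are independent with law $F_k$ and are independent of $x_0(k)$. Outliers are thus *innovation* outliers, which propagate through the network.

Fix $s\ge1$, $\beta,\gamma\in(0,1]$, $\rho\in(0,1)$ and $L\ge1/\rho$. We assume the following for all $k$.

* **(A1) Shared topology.** Gene $i$ has a set $S_i\not\ni i$ of at most $s$ regulators. For $j\ne i$, we have $|a_{ij}(k)|\ge\beta$ if $j\in S_i$, and $a_{ij}(k)=0$ otherwise.
* **(A2) Stability.** For all $i$ and $t\ge0$, $\sum_l|(A(k)^t)_{il}|^\gamma\le L\rho^t$. Every entry of the noise and of the initial state has $\gamma$th absolute moment at most $L$.
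* **(A3) Units.** For $e\sim F_k$, zero is a median of $e$ and one is a median of $|e|$.

For given noise laws, let $\mathcal M$ be the class of all such systems. Let $\mathcal M^+$ be the subclass in which each edge has the same sign in all datasets. Fix $\delta\in(0,1/2]$. A method *recovers the topology* on a class if, for every member, it returns all the sets $S_i$ with probability at least $1-\delta$. Methods may use $s,\beta,\gamma,\rho,L,\delta$.

Define
$$J_q(k)=\mathbb E_{F_k}\min(1,|\beta e|^q),\qquad I_k^+=n_kJ_2(k),\qquad I_k=\min\{I_k^+,(I_k^+)^2\}+n_kJ_4(k).\tag{2}$$
Then $J_q\ge\beta^q/2$ and $J_2^2\le J_4\le J_2$.

The lower bound needs some smoothness. A law is *$\Gamma$-regular* if it has a positive density $f$ such that, for $|\theta|\le1$, the functions
$$O_\theta=\frac{f(\cdot-\theta)-f(\cdot+\theta)}{2f},\qquad E_\theta=\frac{f(\cdot-\theta)+f(\cdot+\theta)}{2f}-1$$
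satisfy $\|O_\theta\|\le\Gamma|\theta|$ and $\|E_\theta\|\le\Gamma\theta^2$ in $L^2(f)$.

For $N(0,\sigma^2)$, the squared norms are $\sinh(\theta^2/\sigma^2)$ and $\cosh(\theta^2/\sigma^2)-1$. Mixtures of $\Gamma$-regular laws are $\Gamma$-regular, by convexity of $(u,v)\mapsto u^2/v$. Student laws, including the Cauchy law, are regular by Taylor's formula.

## Results

### The amount of data required

**Theorem 1** *Let every $F_k$ be $\Gamma$-regular. If some method, which may know the noise laws, recovers the topology on $\mathcal M$, then*
$$\sum_kI_k\ge c\log\frac{p}{24\delta},$$
*where $c>0$ depends only on $\Gamma$. On $\mathcal M^+$ the same holds with $I_k^+$, even if all $A(k)$ are known to be equal.*

**Theorem 2** *There are a constant $C=C(s,\gamma,\rho)$ and a randomized method, not depending on the laws $F_k$, with the following property. Suppose that $n_k\ge C\log(2L/\beta)$ for all $k$. The method recovers the topology on $\mathcal M$ if*
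$$\sum_kI_k\ge C\log(p/\delta),\tag{3}$$
*and on $\mathcal M^+$ if (3) holds with $I_k^+$. It uses $O(p^{2s+1}N)$ operations. Regularity is not required.*

For regular noise and $p/\delta\ge24^2$, the two bounds agree up to constants. Datasets of different lengths and qualities therefore add up according to (2), and ignorance of their noise laws costs only a constant factor. The required length of each time course does not depend on $p$.

### Short time courses

A law has *tail index* $\alpha>0$ if $\mathbb P(|e|>r)\asymp r^{-\alpha}$ for $r\ge1$.

**Theorem 3** *Let all $F_k$ equal $F$. Restrict $\mathcal M$ to initial states with $\mathbb P(|x_{0,l}(k)|>r)\le L\,\mathbb P(|e|>r/L)$ for all $r>0$. The following statements hold for all lengths $n_k\ge2$, with methods and constants that may also depend on $F$ and $L$.*

*(a) If $F$ has tail index $\alpha$, then $N\ge C\beta^{-\alpha}\log(p/\delta)$ suffices for recovery in $O(p^3N)$ operations.*

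*(b) If $F$ has tail index $\alpha<4$, then (3) suffices for recovery.*

*(c) If $F$ has a continuous positive density and an exponentially decaying characteristic function, then $\sum_kI_k\ge C\log^{4s+2}(2/\beta)\log(p/\delta)$ suffices.*

Theorem 1 also holds on this restricted class, since its proof uses $x_0=0$.

### Power-law example

Take a fixed regular law and equal lengths $n$. For tail index $\alpha\ne q$, we have $J_q\asymp\beta^{\min(\alpha,q)}$. This gives Table 1.

**Table 1 Order of the required total $N$, divided by $\log(p/\delta)$.**

| Noise | Common signs or a common matrix | Common topology only |
|---|---|---|
| Finite fourth moment | $\beta^{-2}$ | $\beta^{-2}+\beta^{-4}/n$ |
| $2<\alpha<4$ | $\beta^{-2}$ | $\min\{\beta^{-\alpha},\ \beta^{-2}+\beta^{-4}/n\}$ |
| $\alpha<2$ | $\beta^{-\alpha}$ | $\beta^{-\alpha}$ |

All entries are necessary for every $n$ and sufficient for $n\ge C\log(2L/\beta)$. In the setting of Theorem 3, the last two entries of the right column are sufficient for every $n\ge2$.

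For $2<\alpha<4$, outliers leave the order unchanged for one long series but give a polynomial gain for many short heterogeneous ones. For $\alpha<2$, unrelated experiments of three time points each are as informative, up to constants, as one experiment of the same total length.

### Contaminated Gaussian example

Consider $(1-\eta)N(0,1)+\eta N(0,\sigma^2)$ with $\eta\le1/4$ and $\sigma\ge1$, rescaled to satisfy (A3). The simulations in [1] use $\eta=0.2$ and $\sigma=10$. These laws are regular with an absolute $\Gamma$, and
$$J_q\asymp\beta^q+\eta\min(1,\beta\sigma)^q$$
with absolute constants. Suppose that $\beta\sigma\ge1$, $\eta\ge\beta^2$ and the length condition of Theorem 2 holds. The required total is then $N\asymp\eta^{-1}\log(p/\delta)$. In this regime, more frequent outliers reduce the amount of data needed.

### Comparison with the Huber group LASSO

**Proposition 4** *Let all $F_k=F$ have tail index $\alpha$, and let $p\ge3$. Take $x_0(k)=0$, and let $a_{12}(k)=\beta$ be the only nonzero entry of $A(k)$. Fix at most $p$ choices of positive penalty, Huber threshold and dataset weights. The probability that the Huber group LASSO has a minimizer with the correct topology for at least one choice is at most*
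$$NLp^{-\gamma/(2\alpha)}+pe^{-c\sqrt p},\qquad c=c(F)>0.$$

On this network the estimator needs $N$ polynomial in $p$, whereas Theorem 3(a) needs order $\log p$. The proposition concerns the support of the estimator, not the ranking obtained from stability selection.

## Conclusions

Under the stated conditions, formula (2) gives the value of a time course for inferring a shared topology. Its first term measures agreement among many small responses within a dataset. Its second measures the size of the responses to individual large shocks, which can be pooled without knowing the sign of the edge.

Several limitations remain. The constants are large and grow exponentially with $s$, and the method of Theorem 2 searches over sets of regulators. Measurement outliers and noise correlated across genes are not covered. For light tails and lengths below $\log(1/\beta)$, we do not know whether the logarithmic loss in Theorem 3(c) is necessary.

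## Method

The proofs draw on established ideas: eliminating individual coefficients by linear contrasts [15], coupling with independent blocks [16], multiplying betting scores [17], validating a neighbourhood against its supersets [18], and random-sign priors [19].

Constants $c,C$ may change from line to line and have the dependence stated in the relevant theorem. We drop the index $k$ when treating one dataset.

Let $e,e'$ be independent with law $F_k$, and put $U=e-e'$. By (A3), $\mathbb P(|U|\ge r)\ge\frac12\mathbb P(|e|\ge r)$ for $r>0$, and likewise with strict inequalities. Together with (A3), symmetry and the triangle inequality, this gives, for every real $z$,
$$\mathbb P(|U|\le2)\ge\tfrac14,\qquad \mathbb P(|z+U|\ge r)\ge\tfrac14\mathbb P(|e|\ge r),\qquad \mathbb P(|z+e|>r)\ge\tfrac14\mathbb P(|e|>2r).\tag{4}$$

### Matched contrasts

A *triple* $(i,j,D)$ consists of a gene set $D$ with $|D|\le2s$, a target $i\in D$ and a candidate $j\notin D$. There are at most $p^{2s+1}$ triples. A triple is *complete* if $S_i\subseteq D\cup\{j\}$. Write $a=a_{ij}(k)$.

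Put $K=2|D|+2$ and $\ell=\lfloor n/(16K)\rfloor$. The length condition ensures that $\ell\ge1$. Cut $8K$ consecutive segments of $2\ell$ transitions from the dataset, pair them, and subtract within pairs. This gives $4K$ paths with local times $0,\dots,2\ell$, each obeying (1) with noise distributed as $U$. Divide the paths into two *halves*. In each half, label them $y^1,\dots,y^K$ and $z^1,\dots,z^K$.

At each *step* $t=\ell+1,\dots,2\ell$, form the $K\times(K-1)$ matrix whose $r$th row is
$$\big(y^r_{t-1,D},\ z^r_{t-1,D\cup\{j\}}\big).\tag{5}$$
Its vector $b^0$ of signed maximal minors is orthogonal to every column. Set $b=b^0/\max(1,\|b^0\|_\infty)$ and
$$W_t=\sum_rb_ry^r_{t-1,j},\qquad R_t=\sum_rb_ry^r_{t,i},\qquad R'_t=\sum_rb_rz^r_{t,i}.$$
For a complete triple, all other strengths cancel:
$$R_t=aW_t+\nu_t,\qquad R'_t=\nu'_t.\tag{6}$$
The terms $\nu_t$ and $\nu'_t$ combine different noise variables with the *same* coefficients. This lets us compare their sizes without knowing the noise law.

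Let $\operatorname{clip}$ denote projection onto $[-1,1]$, and let $\psi(u)=\operatorname{clip}(u/(4K))$ be a Huber score. Using independent uniform variables, draw signs $o_t,v_t\in\{-1,1\}$ with respective means $\psi(R_t)$ and $|\psi(R_t)|-|\psi(R'_t)|$. With another uniform variable $u_t\in(0,1)$, put
$$w_t=\operatorname{clip}\Big(\tfrac\beta4\operatorname{sign}(W_t)\max\{0,\lfloor4|W_t|-u_t\rfloor\}\Big).$$
Then $w_tW_t\ge0$ and
$$\tfrac12\min(1,\beta|W_t|)\,\mathbf 1\{|W_t|\ge1\}\le|w_t|\le\min(1,\beta|W_t|).\tag{7}$$

### Edge scores and algorithm

Let $\xi_t=w_to_t$. Split the steps of each half into consecutive *rounds*. A round *closes* at the first step at which $|\sum\xi_t|\ge1$ or $\sum\xi_t^2\ge1$, with sums taken over that round. The last round may remain open.

Let $T_r$ be the sum of $\xi_t$ over round $r$ of the first half, or zero if there is no such round. Define $T'_r$ in the same way for the second half. Both lie in $[-2,2]$. Each dataset has four scores:
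$$\Pi^\pm=\prod_t(1\pm\lambda\xi_t),\qquad \Pi^{\rm out}=\prod_t(1+\lambda w_t^2v_t),\qquad \Pi^{\rm agr}=\prod_{r=1}^\ell(1+\lambda T_rT'_r).$$
The first three use only the first half. With $\kappa,c_1,C_1$ from Lemmas 5 and 6 below, take
$$\lambda=\min(\kappa^2/96,\ c_1/16),\qquad \varepsilon_k=C_1L^3e^{-c_1n_k/2}.$$

The algorithm is as follows.

1. For each triple, let $\Lambda$ be the average, over the four types of score, of $\prod_ke^{-\varepsilon_k}\Pi_k$.
2. Flag the triple if $\Lambda\ge\Theta:=2p^{2s+1}/\delta$.
3. For each $i$, return a smallest set $S\not\ni i$ with $|S|\le s$ such that no triple $(i,j,D)$ with $D\supseteq S$ is flagged. Report failure if there is none.

### Analysis of the algorithm

In the *ideal experiment*, each segment $(X_t)$ is replaced by $(X_t-A^tX_0)$. The segments then become independent solutions of (1) started at zero.

**Lemma 5** *There are $c_1,C_1>0$, depending only on $s,\gamma,\rho$, such that the real and ideal values of all $(w_t,o_t,v_t)$ in both halves agree, except with probability at most $C_1L^3e^{-c_1n}$.*

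*Proof* Use the same uniform variables in both experiments. By (A2) and subadditivity of $|\cdot|^\gamma$, every real or ideal path entry has $\gamma$th moment at most $CL^2$. At local times $t\ge\ell$, the difference between corresponding entries has $\gamma$th moment at most $CL^3\rho^\ell$.

Put $\Delta=\rho^{\ell/(2\gamma)}$ and $B=\Delta^{-1/(2K)}$. A step uses $O(K^2)$ entries. By Markov's inequality, outside an event of probability $CL^3\rho^{\ell/(4K)}$, they are bounded by $B$ and differ between the experiments by at most $\Delta$.

The map $b^0\mapsto b$ is 2-Lipschitz in the maximum norm. Hence $W_t,R_t,R'_t$ change by at most $CB^K\Delta=C\Delta^{1/2}$. The randomized values $(w_t,o_t,v_t)$ then change with probability at most $C\Delta^{1/2}$. Sum over the steps and use $\ell\ge n/(32K)$. ∎

For one half of the ideal experiment, let $\mathcal F_t$ be generated by its noise and signs up to local time $t$, and by its variables $u_{t'}$ with $t'\le t+1$. Then $w_t$ is $\mathcal F_{t-1}$-measurable.

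**Lemma 6** *There is $\kappa=\kappa(s)\in(0,1]$ such that the following hold for every complete triple in the ideal experiment.*

*(i) If $a=0$, then $\mathbb E[o_t|\mathcal F_{t-1}]=\mathbb E[v_t|\mathcal F_{t-1}]=0$.*

*(ii) If $|a|\ge\beta$ and $\zeta=\operatorname{sign}a$, then $\zeta\,\mathbb E[\xi_t|\mathcal F_{t-1}]\ge\kappa w_t^2$ and $\mathbb E[v_t|\mathcal F_{t-1}]\ge\kappa w_t^2$.*

*(iii) For $q\in\{2,4\}$ and $\theta\in[0,1]$, $\ \mathbb E\exp(-\theta\sum_t|w_t|^q)\le\exp(-\kappa\theta\ell J_q)$.*

*Proof* Condition on $\mathcal F_{t-1}$. In (6), $\nu_t$ and $\nu'_t$ have the same symmetric law, which proves (i).

By (4), $\mathbb P(|\nu_t|\le2K)\ge4^{-K}$. The function $z\mapsto\mathbb E\psi(z+\nu_t)$ is odd, and for $z\ge0$,
$$\mathbb E\psi(z+\nu_t)=\mathbb E[\psi(z+\nu_t)-\psi(\nu_t)]\ge4^{-K}\min(1,z)/(4K).$$
With (7), this proves the first claim of (ii).

For the second, put $H(z)=\mathbb E[1-|\psi(z+\nu_t)|]$. The conditional mean of $v_t$ is $H(0)-H(aW_t)$. Write $\nu_t=V-V'$ with $V,V'$ conditionally independent and identically distributed, and set $g(u)=(4K)^{-1/2}\mathbb P(V\le u\le V+4K)$. Then $H(z)=\int g(u)g(u-z)\,du$, so
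$$H(0)-H(z)=\tfrac12\|g-g(\cdot-z)\|_2^2.$$
The triangle inequality gives $H(0)-H(rz)\le r^2(H(0)-H(z))$ for integers $r\ge1$.

Now $H(0)\ge4^{-K}/2$. For $z\ne0$ we also have $\sum_{r\ge1}H(rz)\le1+8K/|z|$, because $1-|\psi|$ is supported on an interval of length $8K$. Some $r\le C/\min(1,|z|)$ therefore has $H(rz)\le H(0)/2$. It follows that $H(0)-H(z)\ge c\min(1,z^2)$, which completes (ii).

For (iii), condition on $\mathcal F_{t-2}$. The entries of (5) and the values $y^r_{t-1,j}$ are independent translates of $U$. Each leading principal minor of (5) equals the preceding minor times the new diagonal entry, plus terms not involving that entry. By (4) and induction, the minor of order $K-1$ has magnitude at least one with probability at least $8^{-(K-1)}$. On that event some $|b_r|$ equals one. Applying (4) to $y^r_{t-1,j}$ gives
$$\mathbb P(|W_t|\ge x\mid\mathcal F_{t-2})\ge8^{-K}\,\mathbb P(|e|\ge x),\qquad x>0.$$
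By (A3), the event $|e|\ge1$ contributes at least half of $J_q$. Thus (7) yields $\mathbb E[|w_t|^q\mid\mathcal F_{t-2}]\ge cJ_q$. Use $e^{-x}\le1-x/2$ on $[0,1]$ and iterate over $t$. ∎

**Lemma 7** *Consider a complete triple in the ideal experiment. If $a=0$, each score has mean one. If $|a|\ge\beta$, then $\mathbb E\,\Pi^{-1/2}\le e^{-c\mu}$, where*
$$\mu=\ell J_2\ \text{ for }\Pi^\zeta,\qquad \mu=\ell J_4\ \text{ for }\Pi^{\rm out},\qquad \mu=\min\{\ell J_2,(\ell J_2)^2\}\ \text{ for }\Pi^{\rm agr}.$$

*Proof* Rounds end at bounded stopping times. Write $\mathbb E_r$ for expectation given the histories of both halves through their first $r-1$ rounds. The halves remain independent under this conditioning. If $a=0$, then $\mathbb E_rT_r=\mathbb E_rT'_r=0$ by optional stopping. Together with Lemma 6(i), this proves the first claim.

Let $|a|\ge\beta$. We use $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$. Take $X_t=\zeta\xi_t$ or $X_t=w_t^2v_t$. In either case, $X_t^2$ is $\mathcal F_{t-1}$-measurable and $\mathbb E[X_t|\mathcal F_{t-1}]\ge\kappa X_t^2$. Therefore
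$$\mathbb E[(1+\lambda X_t)^{-1}\mid\mathcal F_{t-1}]\le e^{-\lambda\kappa X_t^2/2}.$$
Hence $\mathbb E[\Pi^{-1}e^{\lambda\kappa\sum X_t^2/2}]\le1$. The Cauchy–Schwarz inequality and Lemma 6(iii) give the first two bounds.

For the third, let $Q_r$ be the sum of $w_t^2$ over round $r$. Put $Z_r=\min(1,Q_r+T_r^2)$ and $d_r=\zeta\,\mathbb E_rT_r$. Primes refer to the second half. Lemma 6(ii) gives $d_r\ge\kappa\,\mathbb E_rQ_r$.

Before each step of a round, its partial sum has magnitude below one. All conditional drifts have sign $\zeta$ or vanish. Expanding the square therefore gives $\mathbb E_rT_r^2\le2d_r+\mathbb E_rQ_r$. Thus both $\mathbb E_rT_r^2$ and $\mathbb E_rZ_r$ are at most $4d_r/\kappa$, and
$$\mathbb E_r\frac{e^{\lambda^2Z_rZ'_r}}{1+\lambda T_rT'_r}\le\mathbb E_r\big[1-\lambda T_rT'_r+2\lambda^2(T_rT'_r)^2+4\lambda^2Z_rZ'_r\big]\le1-\Big(\lambda-\frac{96\lambda^2}{\kappa^2}\Big)d_rd'_r\le1.$$
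Iteration and the Cauchy–Schwarz inequality give
$$\big(\mathbb E(\Pi^{\rm agr})^{-1/2}\big)^2\le\mathbb E\exp\Big(-\lambda^2\sum_rZ_rZ'_r\Big).\tag{8}$$

Let $Q=\sum_tw_t^2$. A closed round has $Z_r=1$ and $Q_r\le2$, while an open round has $Q_r<1$. So $Z_1\ge\min(1,Q)$, and at least $(Q-1)/2$ rounds close. Consequently
$$\sum_rZ_rZ'_r\ge\max\big\{\min(1,Q)\min(1,Q'),\ \tfrac12(\min(Q,Q')-1)\big\}.$$
Lemma 6(iii) gives $\mathbb E\min(1,Q)\ge1-\mathbb Ee^{-Q}\ge c\min(1,\ell J_2)$. The first term of the maximum therefore bounds (8) by $1-c\min(1,\ell J_2)^2$. By Lemma 6(iii) again, the second bounds it by $4e^{-c\ell J_2}$. Use the first bound when $\ell J_2$ is below a large constant, and the second otherwise. ∎

*Proof of Theorem 2* Every score satisfies $|\log\Pi_k|\le8\lambda\ell\le c_1n_k/2$. Fix a complete triple.

If $j\notin S_i$, Lemmas 5 and 7 give $\mathbb E\Pi_k\le1+\varepsilon_k$ for the real data. By independence, $\mathbb E\Lambda\le1$, so the triple is flagged with probability at most $1/\Theta$.

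If $j\in S_i$, decrease the constant in Lemma 7 so that $c\le c_1/4$. Since $\mu_k\le n_k$, the same lemmas give $\mathbb E\Pi_k^{-1/2}\le e^{-c\mu_k}(1+\varepsilon_k)$. Since $\mu_k\ge\beta^4/4$, the length condition ensures that $3\varepsilon_k\le c\mu_k$. Markov's inequality now yields
$$\mathbb P(\Lambda<\Theta)\le2\sqrt\Theta\,\exp\Big(-\frac c2\sum_k\mu_k\Big).$$
On $\mathcal M$, one of the types $\Pi^{\rm out}$ and $\Pi^{\rm agr}$ has $\sum_k\mu_k\ge c\sum_kI_k$. On $\mathcal M^+$, the sign $\zeta$ is common to all datasets, and the type $\Pi^\zeta$ has $\sum_k\mu_k\ge c\sum_kI_k^+$. For large $C$, the probability is again at most $1/\Theta$.

Thus, with probability at least $1-\delta$, a complete triple is flagged exactly when $j\in S_i$. The set $S_i$ then passes Step 3. Any set $S$ missing some $j\in S_i$ fails, because $D=(\{i\}\cup S\cup S_i)\setminus\{j\}$ gives a flagged complete triple. So $S_i$ is the unique smallest set that passes. Each triple costs $O(N)$ operations. ∎

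### Lower bound

*Proof of Theorem 1* Set $x_0=0$ and form $\lfloor p/2\rfloor$ disjoint ordered pairs of genes. Give each pair an edge independently with probability $1/2$. A present edge has strength $\pm\beta$, with independent uniform signs across pairs and datasets. All other entries vanish. Then $A(k)^2=0$, and every such system lies in $\mathcal M$.

For one pair in one dataset, let $P_0$ be the law without the edge and $P_\pm$ the laws with it. Let $\mathcal A=\int\sqrt{dP_0\,dP_1}$ be the affinity between $P_0$ and $P_1=(P_++P_-)/2$. We claim that
$$\mathcal A\ge e^{-CI}.\tag{9}$$
Given the regulator, the edge shifts $n-1$ values of the target by $\pm\theta_t$, with one common sign. The $\theta_t$ are independent copies of $\beta e$. By Hölder's inequality, any affinity is at least $(1+\chi^2)^{-1/2}$, where $\chi^2$ is the chi-square divergence.

For $|\theta|\le1$, the affinity between $f$ and $f(\cdot-\theta)$ is therefore at least $e^{-2\Gamma^2\theta^2}$. Also $\mathbb P(|\beta e|\le1)\ge\max(1/2,1-J_2)\ge e^{-2J_2}$. By Jensen's inequality, each of $P_\pm$ has affinity at least
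$$\exp\{-(2+4\Gamma^2)nJ_2\}\tag{10}$$
with $P_0$. By concavity, so does $P_1$. This proves (9) when $nJ_2\ge c_0$, for any fixed $c_0>0$.

Now let $nJ_2<c_0\le1$, and put $Q=\sum_t\min(1,\theta_t^2)$. Condition on the regulator and suppose that $Q<1$. For independent uniform signs $\zeta,\zeta'$,
$$1+\chi^2=\mathbb E_{\zeta,\zeta'}\prod_t(1+h_t),\qquad h_t=\langle E_{\theta_t}+\zeta O_{\theta_t},\ E_{\theta_t}+\zeta'O_{\theta_t}\rangle.$$
Each factor is an inner product of likelihood ratios and so is nonnegative. The sum $h=\sum_th_t$ satisfies $|h|\le4\Gamma^2Q$ and $\mathbb E_{\zeta,\zeta'}h\le\Gamma^2Q^2$. Hence $\chi^2\le\mathbb E_{\zeta,\zeta'}e^h-1\le CQ^2$.

The conditional affinity is thus at least $1-CQ^2$, a bound that is trivial for $Q\ge1$. Since $\mathbb EQ^2\le(nJ_2)^2+nJ_4=I\le2c_0$, a small $c_0$ gives (9).

Affinities multiply over datasets, so one pair has total affinity $\mathcal A_*\ge\exp(-C\sum_kI_k)$. By Le Cam's inequality, its Bayes error is at least $\mathcal A_*^2/4$. The pairs are independent, so recovery requires
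$$1-\delta\le(1-\mathcal A_*^2/4)^{\lfloor p/2\rfloor}.$$
This gives $\mathcal A_*^2\le24\delta/p$, as required. For $\mathcal M^+$, take all signs positive and use (10). ∎

### Algorithms for short time courses

Assume the setting of Theorem 3(a), so that $\gamma<\alpha$. A *row* is a pair $(k,t)$ with $1\le t<n_k$. There are $N'\ge N/2$ rows.

**Lemma 8** *There is $C_2$ such that, for every gene $l$ and $r\ge1$, the number of rows with $|x_{t,l}|>r$ exceeds $C_2N'r^{-\alpha}$ with probability at most $\exp(-N'r^{-\alpha})$.*

*Proof* Write $e_0=x_0$ and define the independent variables
$$M_u=\sum_{h\ge0}\rho^{-h/2}\sum_{l'}|(A^h)_{ll'}|^\gamma|e_{u,l'}|^\gamma.$$
The weights have bounded sum. A convex combination $V$ of variables $V_i$ satisfies $\mathbb P(V>2y)\le\sup_i\mathbb E(V_i-y)_+/y$. Since $\alpha/\gamma>1$, this gives $\mathbb P(M_u>y)\le Cy^{-\alpha/\gamma}$.

We have $|x_{t,l}|^\gamma\le\sum_{u\le t}\rho^{(t-u)/2}M_u$. The count in one dataset is therefore at most $\sum_{u<n}Y_u$, where
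$$Y_u=\#\{h\ge0:\rho^{h/4}M_u>(1-\rho^{1/4})r^\gamma\}.$$
Now $\mathbb P(Y_u>h)\le Cr^{-\alpha}\rho^{h/4}$, so $\mathbb E\rho^{-Y_u/8}\le1+Cr^{-\alpha}$. There are $N\le2N'$ such variables in all. Markov's inequality applied to the product of the $\rho^{-Y_u/8}$ finishes the proof. ∎

*Proof of Theorem 3(a)* By (4), there is $c_2>0$ with $\inf_z\mathbb P(|z+e|>r)\ge c_2r^{-\alpha}$ for $r\ge1$. Choose an integer $g$, and then $\tau\ge1$, so that
$$C_2\Big(\frac s{s+1}\Big)^g\le\frac{c_2}{16},\qquad(g+s)C_2\tau^{-\alpha}\le\frac12,\qquad C_2\mathbb P(|e|>\tau)\le\frac{c_2}{48}.$$
Put $\tau'=(1+L^{1/\gamma})\tau$, $r=2\tau'/\beta$ and $y=N'r^{-\alpha}$. For each $j\ne i$, run the following greedy cover. Greedy covering was used for epidemic cascades in [20].

1. List the rows with $|x_{t,j}|>r$ and $|x_{t+1,i}|>\tau'$.
2. Repeat $g$ times: pick a gene $l\ne j$ with $|x_{t,l}|>\tau$ in the largest number of remaining rows, and delete those rows.
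3. Declare an edge from $j$ to $i$ if more than $c_2y/8$ rows remain.

Call a row *noisy* if $|x_{t,j}|>r$ and $|e_{t+1,i}|>\tau$. Except with probability $Cp^{g+s+2}e^{-cy}$, the following hold for all $i$ and $j$.

* The count bounds of Lemma 8 hold for every gene at levels $r$ and $\tau$.
* At most $c_2y/16$ rows are noisy.
* For every set $G\not\ni j$ of at most $g+s$ genes, more than $c_2y/4$ rows have $|x_{t,j}|>r$ and $\max_{l\in G}|x_{t,l}|\le\tau$.

To see this, let $X$ be a sum of adapted indicators and $\bar X$ the sum of their conditional probabilities. The supermartingale bound $\mathbb E\exp\{\theta X-(e^\theta-1)\bar X\}\le1$, with $\theta=\pm1$, gives
$$\mathbb P(X\ge3v,\ \bar X\le v)\le e^{-v},\qquad\mathbb P(X\le v/2,\ \bar X\ge v)\le e^{-v/8}.$$
For noisy rows, the first event implies $\bar X\le c_2y/48$. For the third event, reveal gene $j$ last at each time. The first event leaves at least $N'/2$ rows in which no gene of $G$ exceeds $\tau$ in magnitude, so $\bar X\ge c_2y/2$.

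By (A2), $\sum_l|a_{il}|\le L^{1/\gamma}$. Suppose that $j\notin S_i$. Every listed row that is not noisy is then covered by one of the at most $s+1$ genes in $S_i\cup\{i\}$. Each greedy step removes at least a fraction $1/(s+1)$ of the excess of the list size over $c_2y/16$. The list starts with at most $C_2y$ rows, so at most $c_2y/8$ remain.

Suppose that $j\in S_i$. Let $G$ consist of the picked genes together with $(S_i\cup\{i\})\setminus\{j\}$. More than $3c_2y/16$ rows counted in the third event are not noisy. Each has $|x_{t+1,i}|>\beta r-\tau'=\tau'$, so it is listed and never deleted. The edge is declared.

Finally, $y\ge cN\beta^\alpha$, and each pair costs $O(pN)$ operations. ∎

*Proof of Theorem 3(b) and (c)* Let $n_0$ be the length required in Theorem 2, so that $n_0\le C\log(2/\beta)$. If the datasets with $n_k\ge n_0$ carry at least half of $\sum_kI_k$, apply Theorem 2 to them. Otherwise discard them. We may thus assume that all $n_k<n_0$.

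For (b), we have $J_2\le C\beta^{\min(\alpha,2)}\log(2/\beta)$ and $J_4\le C\beta^\alpha$. Since $2\min(\alpha,2)>\alpha$,
$$I_k\le n_k(n_0J_2^2+J_4)\le Cn_k\beta^\alpha.$$
Part (a) now applies.

For (c), we have $I_k\le2n_0^2J_4$, so $mJ_4\ge C\log^{4s}(2/\beta)\log(p/\delta)$. Let $\varphi$ be the characteristic function of $F$. Choose $\omega_0\in(0,1]$ with $|\varphi|\ge1/2$ on $[0,\omega_0]$. The bounded function
$$h(y)=\frac1{\omega_0}\int_0^{\omega_0}\Big(1-\operatorname{Re}\frac{e^{\mathrm i\omega y}}{\varphi(\omega)}\Big)d\omega$$
satisfies $\mathbb Eh(z+e)=G(z):=\omega_0^{-1}\int_0^{\omega_0}(1-\cos\omega z)\,d\omega$. Here $G(0)=0$ and $G(z)\ge c\min(1,z^2)$.

We remove the other regulators with the classical sinc kernel $\chi_B(x)=\sin(Bx)/(\pi x)$, where $B=C\log(2/\beta)\ge2L^{1/\gamma}$. By Fourier inversion, uniformly in $z$ and $|v|\le B/2$,
$$\mathbb E\big[\chi_B(z+e)e^{\mathrm iv(z+e)}\big]=\frac1{2\pi}\int_{v-B}^{v+B}e^{\mathrm iuz}\varphi(u)\,du=f(-z)+O(e^{-cB}).\tag{11}$$
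For a triple and a dataset, put $w=\min(1,\beta|x_{1,j}|)$ and
$$V_k=w^2\,h(x_{2,i})\prod_{l\in D}\chi_B(x_{1,l}).$$
The coordinates of $x_1$ are independent given $x_0$. For a complete triple, apply (11) with $v=0$ and $v=\omega a_{il}$ to obtain
$$\mathbb E[V_k|x_0]=\mathbb E[w^2G(ax_{1,j})\mid x_0]\prod_{l\in D}f(-(Ax_0)_l)+O(e^{-cB}).$$
The main term vanishes if $a=0$. If $|a|\ge\beta$, its first factor is at least $cJ_4$ by (4). The product has expectation at least $c$, since $f$ is continuous and positive and $\mathbb E|(Ax_0)_l|^\gamma\le L^2$.

Because $J_4\ge\beta^4/2$, a large constant in $B$ makes the error term negligible. Thus, for some $c_3>0$, we have $\mathbb EV_k\le c_3J_4$ without the edge and $\mathbb EV_k\ge3c_3J_4$ with it.

The tail condition on $x_0$ and the sparsity of $A$ give $\mathbb Ew^4\le CJ_4$. Hence $\mathbb EV_k^2\le CB^{4s}J_4$, and also $|V_k|\le CB^{2s}$. Flag the triple if $\sum_kV_k>2c_3mJ_4$. By Bernstein's inequality, a complete triple is misjudged with probability at most $\exp(-cmJ_4/B^{4s})$. A union bound and Step 3 of the main algorithm complete the proof. ∎

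### Analysis of the Huber group LASSO

The obstruction is a column with one very large entry, as in the examples of [21].

*Proof of Proposition 4* Fix one tuning choice, with penalty $\lambda_0$. A minimizer with the correct topology also solves the problem for target 1 restricted to genes 1 and 2. Let $u_{k,t}$ be the dataset weight times the Huber derivative at the residual of $x_{t+1,1}(k)$ in that restricted problem.

These values are the same at all restricted minimizers. Indeed, every convex summand is affine between two minimizers, and the Huber derivative is constant on any interval where the loss is affine. The $u_{k,t}$ therefore depend only on genes 1 and 2.

Put $u_*=\max_{k,\,t\ge1}|u_{k,t}|$ and $B=\sum_k\sum_{t<n_k}|x_{t,2}(k)|$. Optimality of the nonzero group for gene 2 gives $0<\lambda_0\le u_*B$. Let $k_*$ be a dataset attaining $u_*$. Optimality of the zero groups requires
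$$\Big|\sum_tu_{k_*,t}\,x_{t,l}(k_*)\Big|\le u_*B\qquad\text{for all }l\ge3.$$
Given genes 1 and 2, these events are independent. If $B\le p^{1/(2\alpha)}$, each fails with probability at least $cp^{-1/2}$ by (4), so all hold with probability at most $e^{-c\sqrt p}$. Sum this bound over the tuning choices, and add $\mathbb P(B>p^{1/(2\alpha)})\le NLp^{-\gamma/(2\alpha)}$. ∎
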